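# On descent as a stopping rule for inexact proximal algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the proximal Armijo method when the proximal operator is approximated by warm-started dual iterations that stop as soon as they yield a descent direction. This rule can fail, even for a strongly convex problem. If the line-search is safeguarded against overshooting, the method converges when the smooth term is strictly convex, but it can still fail when that term is only convex. Requiring descent by an arbitrarily small margin restores convergence in the convex case, without any accuracy test and without Lipschitz continuity of the gradient. For Lipschitz gradients we then determine the exact worst-case order of the error after a total of $n$ inner iterations. Under strong convexity it is $n^{-1/2}$ without a margin and $n^{-1}$ with one. For convex problems it is $n^{-1/3}$ with a margin. The last two results also cover the usual relative duality-gap rule.

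*Keywords:* proximal algorithms, inexact proximal operator, warm start, line-search, worst-case complexity

*2020 MSC:* 65K10, 90C25, 90C60

## 1. Introduction

This paper deals with the convex problem

$$\min_{x\in X} F(x)\equiv f(x)+g(x),\qquad g(x)=h(Kx), \tag{1}$$

where $X\subset\mathbb R^N$ is closed and convex, $f$ is convex and continuously differentiable on an open convex set containing $X$, $K\in\mathbb R^{M\times N}$, and $h:\mathbb R^M\to\mathbb R$ is convex and Lipschitz continuous. Total variation restoration of a non-negative image is the standard example. The proximal operator of $g$ is usually not explicit, so a proximal gradient method needs an inner loop and a rule for leaving it.

Porta and Loris [1], building on [2], use a particularly simple rule in their Proximal Armijo Method. At the current point $x$ they accept an approximate proximal point $y$ once

$$\langle\nabla f(x),y-x\rangle+g(y)-g(x)<0, \tag{2}$$

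and then backtrack along $y-x$. They observe that the objective decreases [1, Remark 4], and their deblurring experiments need about two inner iterations per step. Their convergence theorem, however, concerns exact proximal points. We ask whether (2) suffices for convergence, and whether leaving the inner loop so early actually saves work.

Most analyses control the accuracy of the inner loop, through prescribed tolerances [3, 4, 5] or relative error tests [6, 7, 8]. In particular, the successors [6, 7] of the method of [1] replace (2) by a duality-gap test. A sufficient-decrease test on the objective, with a steplength tied to the Lipschitz constant $L$ of $\nabla f$, is used in [9]. Upper bounds on the total cost are studied in [10], and in [11] for an accelerated method with polyhedral $h$.

A second line of work fixes the number of inner iterations and relies on a warm start [12, 13, 14]. The closest result is due to Chen and Loris [13], who prove convergence for steplengths below $2/L$ when the inner iterates are averaged. They name the combination of warm starts and line-searches as a topic for further study. We know of no convergence theorem for rule (2), and of no matching upper and lower bounds on the total work of a warm-started line-search method of this type.

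We analyze a family of stopping rules that contains both (2) and the duality-gap test. What distinguishes them is whether the left hand side of (2) is forced below a negative multiple of $\|y-x\|^2$. We call this a *margin*. Table 1 collects the results.

| | $f$ convex | $f$ strongly convex |
|---|---|---|
| rule (2), Armijo line-search | may fail | may fail |
| rule (2), safeguarded line-search | may fail | $\Theta(n^{-1/2})$ |
| any positive margin, either line-search | $\Theta(n^{-1/3})$ | $\Theta(n^{-1})$ |

*Table 1: Worst-case objective error after a total of $n$ inner iterations, relative to the problem scale $\Lambda$ defined in (9).*

Thus no accuracy test is needed for convergence. On the other hand, stopping at the first descent direction can square the total amount of work. The reason is that the directions can remain barely descending for a long time, while the resulting short steps still move the subproblem enough to keep the inner solver from catching up.

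Section 2 describes the algorithm. Section 3 contains the convergence theorems, and Section 4 the counterexamples and lower bounds. The longest construction is given in Appendix A.

## 2. Mathematical tools

We use standard facts on conjugate functions, proximal operators and Moreau envelopes [16]. As $h$ is Lipschitz continuous, the domain $W$ of its conjugate $h^*$ is bounded. We fix $x_0\in X$ and assume throughout that the level set $S=\{x\in X:F(x)\le F(x_0)\}$ is bounded. We write $\hat x$ for a minimizer of (1).

### 2.1. The proximal subproblem and its dual

Fix any $\alpha>0$ and put $z(x)=x-\alpha\nabla f(x)$. For $x,y\in X$ and $w\in W$ define

$$Q(x,y)=\langle\nabla f(x),y-x\rangle+\frac{\|y-x\|^2}{2\alpha}+g(y)-g(x),$$

and let $Q_w(x,y)$ be the same expression with $g(y)$ replaced by its minorant $\langle w,Ky\rangle-h^*(w)$. Set

$$m(x)=-\min_{y\in X}Q(x,y),\qquad G(x,w)=-\min_{y\in X}Q_w(x,y),\qquad \delta(x,w)=G(x,w)-m(x).$$

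The first minimum is attained at the exact proximal gradient point $y^\star(x)$. The second is attained at

$$y(x,w)=\mathbb P_X\big(z(x)-\alpha K^Tw\big),$$

and $-G(x,\cdot)$ is the dual function of the subproblem.

**Lemma 1.** *Let $x,x'\in X$, $w\in W$ and $y=y(x,w)$.*

*(a) $G(x,w)\ge\|y-x\|^2/(2\alpha)$ and $\delta(x,w)\ge\|y-y^\star(x)\|^2/(2\alpha)$.*

*(b) $\sqrt{\delta(x',w)}\le\sqrt{\delta(x,w)}+\|z(x')-z(x)\|/\sqrt{2\alpha}$.*

*(c) If $x'$ lies on the segment $[x,y]$ and $F(x')\le F(x)$, then*
$$G(x',w)\le G(x,w)+\frac{(\|y-x\|+\|z(x')-z(x)\|)^2}{2\alpha}.$$

*(d) $m(x)\ge t\,(F(x)-F(\hat x))-t^2\|x-\hat x\|^2/(2\alpha)$ for all $t\in[0,1]$.*

*Proof.* Strong convexity of $Q_w(x,\cdot)$ gives

$$Q(x,y')\ge Q_w(x,y')\ge-G(x,w)+\frac{\|y'-y\|^2}{2\alpha}\qquad\forall y'\in X. \tag{3}$$

The choices $y'=x$ and $y'=y^\star(x)$ prove (a).

For (b), note that $\delta(x,w)=\tilde\delta(z(x))$, where

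$$\tilde\delta(z)=\min_{y'\in X}\Big[\frac{\|y'-z\|^2}{2\alpha}+g(y')\Big]-\min_{y'\in X}\Big[\frac{\|y'-z\|^2}{2\alpha}+\langle w,Ky'\rangle-h^*(w)\Big].$$

This is a difference of Moreau envelopes, so $\alpha\|\nabla\tilde\delta(z)\|$ equals the distance between the two minimizers. The argument for (a) applies to every $z$ and gives $\|\nabla\tilde\delta\|^2\le2\tilde\delta/\alpha$. Hence $(\tilde\delta+\epsilon)^{1/2}$ is Lipschitz with constant $(2\alpha)^{-1/2}$ for each $\epsilon>0$. Let $\epsilon\to0$.

For (c), the function $y'\mapsto F(x')+Q_w(x',y')-F(x)-Q_w(x,y')$ is affine with gradient $(z(x)-z(x'))/\alpha$. By convexity of $f$, its value at $x'$ is at least $-\|x'-x\|^2/(2\alpha)$. Together with (3) this yields

$$F(x')+Q_w(x',y')\ge F(x)-G(x,w)+\frac{\|y'-y\|^2-\|x'-x\|^2+2\langle z(x)-z(x'),y'-x'\rangle}{2\alpha}.$$

Minimize over $y'$, and use that $\|x'-x\|$ and $\|y-x'\|$ are at most $\|y-x\|$.

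Part (d) follows by evaluating $Q(x,\cdot)$ at $x+t(\hat x-x)$ and using the convexity of $f$ and $g$. □

The function $F-G(\cdot,w)$ behind part (c) is the forward–backward envelope [17] of the Lagrangian.

### 2.2. The nested algorithm

The inner solver is the proximal gradient method for $G(x,\cdot)$, as in [15, 13]. The dual scheme and its initialization are not fully specified in [1]. We choose this standard one, with a warm start and with a fixed $\alpha$, as in the deblurring experiments of [1]. The index $n$ counts *all inner iterations*.

---

**Algorithm 1** Proximal Armijo method with warm-started inner iterations

Choose $x_0\in X$, $w_0\in W$, $\alpha,\tau>0$ with $\tau\alpha\|K\|^2\le1$, $\beta,\sigma\in(0,1)$, $\gamma\in[0,\frac12]$ and $\eta\in[0,1)$.

**for** $n=0,1,2,\dots$ **do**

STEP 1. Compute $w_{n+1}=\mathbf{prox}_{\tau h^*}\big(w_n+\tau Ky(x_n,w_n)\big)$ and
$$y_n=y(x_n,w_{n+1}),\qquad d_n=y_n-x_n,\qquad \Delta_n=\langle\nabla f(x_n),d_n\rangle+g(y_n)-g(x_n).$$

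STEP 2. With $G_n=G(x_n,w_{n+1})$, call the index $n$ *accepted* if
$$\Delta_n+\frac\gamma\alpha\|d_n\|^2+\eta\,G_n<0. \tag{4}$$
In that case choose $\lambda_n\in(0,1]$ by a line-search. Otherwise set $\lambda_n=0$.

STEP 3. $x_{n+1}=x_n+\lambda_nd_n$.

**end for**

---

The *margin* is $\kappa=\gamma+\eta/2$. Rule (2) is the case $\kappa=0$. For $\eta=0$ no dual function value is needed. For $X=\mathbb R^N$, the choice $\gamma=\frac12$, $\eta>0$ is the duality-gap rule of [6] and [7, equation (15)], written with a strict inequality.

The Armijo steplength $\lambda_n^A$ is the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ with $F(x_n+\lambda d_n)\le F(x_n)+\sigma\lambda\Delta_n$. We always assume that the line-search is *admissible*, meaning that

$$F(x_n+\lambda_nd_n)\le F(x_n+\lambda^A_nd_n).$$

We call it *safeguarded* if in addition

$$F(x_n+\lambda_nd_n)\le F(x_n+\beta\lambda_nd_n). \tag{5}$$

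To obtain (5), it is enough to continue backtracking from $\lambda_n^A$ as long as $F$ strictly decreases. Exact minimization over $[0,1]$ is also safeguarded.

We use the abbreviations

$$e_n=F(x_n)-F(\hat x),\qquad \delta_n=\delta(x_n,w_{n+1}),\qquad r_n=\frac{\|w_{n+1}-w_n\|}{\sqrt\tau},\qquad D=\frac{\operatorname{diam}W}{\sqrt\tau}.$$

Note that $r_n\le D$. The next lemma consists of known estimates for dual gradient steps (compare [18]).

**Lemma 2.** *One has $G_n\le G(x_n,w_n)-r_n^2/2$ and $\delta_n\le Q(x_n,y_n)+G_n\le Dr_n$.*

*Proof.* The function $G(x_n,\cdot)$ is the sum of $h^*$ and a convex function with gradient $-Ky(x_n,\cdot)$. This gradient is Lipschitz with constant $\alpha\|K\|^2\le1/\tau$. The first claim is therefore the usual decrease estimate for a proximal gradient step. For the same reason the map $J(w)=w+\tau Ky(x_n,w)$ is non-expansive.

The vector $v=(J(w_n)-w_{n+1})/\tau$ belongs to $\partial h^*(w_{n+1})$, and $Ky_n-v=(J(w_{n+1})-J(w_n))/\tau$. Thus

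$$\begin{aligned}Q(x_n,y_n)+G_n&=\sup_{w\in W}\big[\langle w-w_{n+1},Ky_n\rangle-h^*(w)+h^*(w_{n+1})\big]\\&\le\sup_{w\in W}\langle w-w_{n+1},Ky_n-v\rangle\le Dr_n.\end{aligned}$$

The remaining inequality follows from $Q(x_n,y_n)\ge-m(x_n)$. □

## 3. Convergence results

In this section $c,C$ denote positive constants that may change from line to line. They depend only on $\beta,\sigma,\gamma,\eta$ and, where a Lipschitz constant $L$ or a strong convexity modulus $\mu$ is assumed, on $\alpha L$ and $\alpha\mu$.

### 3.1. Convergence without an accuracy test

**Lemma 3.** *Let $\vartheta=(1-\eta)/2$.*

*(a) If $n$ is accepted, then $\Delta_n<-\kappa\|d_n\|^2/\alpha$ and $\lambda_n^A$ is well defined. Along the accepted indices, $\Delta_n\to0$.*

*(b) If $Dr_n<\vartheta G_n$, then $n$ is accepted and $\Delta_n\le-G_n/2-\|d_n\|^2/(2\alpha)$.*

*(c) If $\nabla f$ is $L$-Lipschitz on $X$, then for all $n$*
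$$G_n\le C\,(Dr_n+e_n-e_{n+1}). \tag{6}$$
*If moreover $\kappa>0$, then $\|d_n\|^2/\alpha\le C(e_n-e_{n+1})$ for all accepted $n$.*

*Proof.* The inequality in (a) follows from (4) and Lemma 1(a). The set $S$ is compact and $W$ is bounded, so the segments $[x,y(x,w)]$ with $x\in S$ and $w\in W$ lie in one compact subset of $X$. There $\nabla f$ is uniformly continuous. By convexity of $g$,

$$F(x_n+\lambda d_n)-F(x_n)\le\lambda\Delta_n+o(\lambda),$$

uniformly in $n$. Hence $\lambda_n^A$ exists, the iterates stay in $S$, and $\lambda_n^A$ is bounded away from zero on the accepted indices with $\Delta_n\le-\epsilon$. Since $e_n-e_{n+1}\ge\sigma\lambda_n^A|\Delta_n|$, there are finitely many such indices for each $\epsilon>0$.

In case (b), Lemma 2 gives

$$\Delta_n+\frac{\|d_n\|^2}{2\alpha}=Q(x_n,y_n)<-\frac{1+\eta}2\,G_n,$$

which implies both assertions.

In case (c), the remainder $o(\lambda)$ is at most $L\lambda^2\|d_n\|^2/2$. For accepted $n$ we get

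$$e_n-e_{n+1}\ge\sigma|\Delta_n|\min\Big\{1,\frac{2\beta(1-\sigma)|\Delta_n|}{L\|d_n\|^2}\Big\}. \tag{7}$$

Either $G_n\le Dr_n/\vartheta$, or (b) and (7) give $e_n-e_{n+1}\ge cG_n$. This proves (6). The last assertion follows from (a) and (7). □

**Theorem 1.** *Assume one of the following:*

*(i) $\kappa>0$;*

*(ii) $\kappa=0$, $f$ is strictly convex on $S$, and the line-search is safeguarded.*

*Then $F(x_n)\to F(\hat x)$. Every limit point of $\{x_n\}$ is a minimizer, and $x_n\to\hat x$ if the minimizer is unique.*

*Proof.* We first show that $x_{n+1}-x_n\to0$. In case (i) this follows from Lemma 3(a). In case (ii), suppose that $(x_n,x_{n+1})\to(x,x')$ along a subsequence, with $x\ne x'$. The convergence of $F(x_n)$ and (5) give

$$F(x)=F(x')\le F((1-\beta)x+\beta x'),$$

which contradicts strict convexity.

Consequently $s_n=\|z(x_{n+1})-z(x_n)\|/\sqrt{2\alpha}$ tends to zero. Because of the warm start, Lemmas 1(b) and 2 combine to

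$$\delta_{n+1}+\tfrac12r_{n+1}^2\le\big(\sqrt{\delta_n}+s_n\big)^2. \tag{8}$$

We claim that $r_n\to0$. This is trivial if $D=0$. Otherwise, since $\delta_n\le Dr_n\le D^2$, the number $\bar\delta=\limsup\delta_n$ is finite and satisfies $\bar\delta+\bar\delta^2/(2D^2)\le\bar\delta$. Thus $\delta_n\to0$, and (8) proves the claim.

If $G_n\ge\epsilon>0$ infinitely often, Lemma 3(b) now produces infinitely many accepted indices with $\Delta_n\le-\epsilon/2$. This contradicts Lemma 3(a). Hence $m(x_n)\le G_n\to0$, and Lemma 1(d) with arbitrarily small $t$ gives $e_n\to0$. □

### 3.2. Rates in the total number of inner iterations

We measure the error against the scale

$$\Lambda=D^2+e_0+\frac{(\operatorname{diam}S)^2}{\alpha}, \tag{9}$$

which we may assume to be positive.

**Lemma 4.** *Let $\{a_n\}$ be non-negative and non-increasing, and let $p\ge1$. Suppose that for each $\epsilon>0$ at most $C\epsilon^{-p}$ terms lie in $(\epsilon,2\epsilon]$. Then $a_n\le C'(n+1)^{-1/p}$, where $C'$ depends only on $C$ and $p$.*

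*Proof.* If $a_n>0$, summing over $\epsilon=2^{j-1}a_n$, $j\ge0$, gives $n+1\le2^{p+1}Ca_n^{-p}$. □

**Theorem 2.** *Let $\nabla f$ be $L$-Lipschitz on $X$, and let $n\ge1$.*

*(i) If $\kappa>0$, then $e_n\le C\Lambda n^{-1/3}$.*

*(ii) If $\kappa>0$ and $f$ is $\mu$-strongly convex on $S$, then $e_n\le C\Lambda n^{-1}$.*

*(iii) If $\kappa=0$, $f$ is $\mu$-strongly convex on $S$, and the line-search is safeguarded, then $e_n\le C\Lambda n^{-1/2}$.*

*Proof.* Inequality (6) implies

$$G_n\le C\Lambda,\qquad G_n^2\le C\Lambda\,(r_n^2+e_n-e_{n+1}). \tag{10}$$

Apply Lemma 1(d) with $t=e_n/\Lambda$. Under strong convexity, apply it also with $t=\min\{1,\alpha\mu/2\}$ and use $\|x_n-\hat x\|^2\le2e_n/\mu$. Since $G_n\ge m(x_n)$, this gives

$$G_n\ge\frac{e_n^2}{2\Lambda}\quad\text{in general},\qquad G_n\ge ce_n\quad\text{under strong convexity}. \tag{11}$$

*Parts (i) and (ii).* We have $\|z(x_{n+1})-z(x_n)\|\le(1+\alpha L)\|d_n\|$. By Lemmas 1(c) and 3(c) there is a constant $A$ such that

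$$G(x_{n+1},w_{n+1})\le G_n+A(e_n-e_{n+1})$$

for accepted $n$. For the other indices this is trivial. By Lemma 2, the quantity $E_n=G_n+(A+1)e_n$ satisfies

$$E_n-E_{n+1}\ge\tfrac12r_{n+1}^2+e_n-e_{n+1}.$$

Adding two consecutive inequalities and using (10), we find $E_{n-1}-E_{n+1}\ge cG_n^2/\Lambda$. From (10) and (11), $G_n\ge cE_n^2/\Lambda$ in case (i) and $G_n\ge cE_n$ in case (ii).

The non-increasing sequence $a_j=E_{2j}/\Lambda$ therefore obeys

$$a_0\le C,\qquad a_j-a_{j+1}\ge c\,a_{j+1}^{p+1},$$

with $p=3$ in case (i) and $p=1$ in case (ii). At most $1+\epsilon^{-p}/c$ of its terms lie in $(\epsilon,2\epsilon]$, and none if $\epsilon\ge a_0$. Lemma 4 and $e_n\le E_n$ conclude the argument.

*Part (iii).* Strong convexity and (5) give

$$F(x_{n+1})\le(1-\beta)F(x_n)+\beta F(x_{n+1})-\tfrac12\mu\beta(1-\beta)\|x_{n+1}-x_n\|^2.$$

Hence $s_n^2\le C(e_n-e_{n+1})$. For $t\in(0,1]$ we have $t\delta_n\le tDr_n\le r_n^2/4+t^2\Lambda$, so (8) implies

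$$\delta_{n+1}+\tfrac12r_{n+1}^2\le(1+t)\delta_n+\frac{2s_n^2}{t}\le\delta_n+\tfrac14r_n^2+t^2\Lambda+\frac Ct(e_n-e_{n+1}).$$

Let $0<\epsilon<\Lambda$, and sum over the $k$ consecutive indices with $e_n\in(\epsilon,2\epsilon]$. Using $\delta_n\le\Lambda$ and $r_n^2\le\Lambda$ for the boundary terms, we obtain

$$\tfrac14\sum r_n^2\le\tfrac32\Lambda+kt^2\Lambda+C\epsilon/t.$$

By (10) and (11), $e_n^2\le C\Lambda(r_n^2+e_n-e_{n+1})$. So there is a constant $C_1\ge1$ with

$$k\epsilon^2\le C_1\big(\Lambda^2+kt^2\Lambda^2+\Lambda\epsilon/t\big).$$

The choice $t=\epsilon/(\Lambda\sqrt{2C_1})$ yields $k\le C\Lambda^2/\epsilon^2$. Apply Lemma 4 to $e_n/\Lambda$ with $p=2$. □

**Remark 1.** The algorithm uses neither $L$ nor $\mu$, and $\alpha$ is arbitrary. The Kullback–Leibler data term of [1], with a non-negative matrix and a positive background, has a Lipschitz gradient on the non-negative orthant. It is strongly convex on bounded subsets of the orthant when the rows corresponding to positive counts have rank $N$.

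## 4. Counterexamples and lower bounds

In this section $X$ is the whole space and $\alpha=1$. The parameters $\beta,\sigma\in(0,1)$ are arbitrary.

### 4.1. A periodic orbit

One construction serves both as a counterexample and as a lower bound. For a large integer $\ell$, the polynomial

$$q^{\ell+1}(9q-4)-(2q^2-1)$$

is positive at $1/\sqrt2$ and at $1$, and negative at $4/5$. Choose roots $q_1\in(1/\sqrt2,4/5)$ and $q_2\in(4/5,1)$. As $\ell\to\infty$ we have $q_1^\ell\to0$, so $q_1\to1/\sqrt2$. The number $q_2^\ell$ stays away from zero, so $q_2\to1$, $q_2^\ell\to1/5$ and $\ell(1-q_2)\to\ln5$.

Let $T=\operatorname{diag}(q_1,q_2)$, and define points of $\mathbb R^2$ by

$$v_0=(1,1),\qquad v_1=\Big(\frac{2q_i^2-1}{q_i(4q_i-1)}\Big)_{i=1,2},\qquad v_2=\Big(\frac{q_i-2}{4q_i-1}\Big)_{i=1,2},$$

and $v_{k+3}=-v_k$ for $k\in\mathbb Z$. Substitution shows that

$$v_1=T^\ell(2v_0-v_{-1}),\qquad v_2=T(2v_1-v_0),\qquad v_3=T(2v_2-v_1). \tag{12}$$

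Write $Y_j=T^j(2v_0-v_{-1})$, so that $Y_\ell=v_1$.

**Lemma 5.** *Let $b\in\{0,\frac1{10}\}$. For large $\ell$ there is a polyhedral norm $\nu$ on $\mathbb R^2$, equivalent to the Euclidean norm uniformly in $\ell$, which is affine on each segment $[v_k,v_{k+1}]$ and satisfies*

$$\nu(v_0)=1,\qquad\nu(v_1)=1+2b,\qquad\nu(v_2)=1+b,$$
$$\nu(Y_j)\ge\nu(v_1)+\tfrac15\|Y_j-v_1\|>\nu(v_1)\qquad(0\le j<\ell). \tag{13}$$

*Proof.* As $\ell\to\infty$, $v_1\to(0,\frac13)$ and $v_2\to(-\frac1{\sqrt2},-\frac13)$. With $a_0=(0,1)$, $a_1=(-5,6)$ and $a_2=(-4,3)$,

$$\big(\langle a_i,v_k\rangle\big)_{i,k=0}^2\longrightarrow\begin{pmatrix}1&1/3&-1/3\\1&2&5/\sqrt2-2\\-1&1&2\sqrt2-1\end{pmatrix}.$$

Divide the columns by $1$, $1+2b$ and $1+b$. Each diagonal entry then exceeds the absolute values of the other entries in its row. Hence $\pm v_0$, $\pm v_1/(1+2b)$ and $\pm v_2/(1+b)$ are the vertices of a convex hexagon, which has a non-degenerate limit. The directions of $v_0,\dots,v_5$ occur in counterclockwise order. Let $\nu$ be the norm with this unit ball. Only (13) remains to be shown.

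The coordinates of $Y_j-Y_{j+1}$ are positive, and the ratio of the first to the second decreases with $j$ because $q_1<q_2$. The corresponding ratio for $Y_j-v_1$ is therefore at most the one for $Y_0-v_1$. The latter tends to $\frac34(2-\frac1{\sqrt2})<1$. It follows that $\langle a_1,Y_j-v_1\rangle\ge\|Y_j-v_1\|/\sqrt2$.

Finally, $(1+2b)a_1/\langle a_1,v_1\rangle$ is a subgradient of $\nu$ at $v_1$, and the factor multiplying $a_1$ exceeds $1/3$ for large $\ell$. □

Now let $x=(p,t)\in\mathbb R^2\times\mathbb R$ and $K_0=(I-T)^{1/2}$, and take

$$f(x)=\varphi(t),\qquad Kx=K_0p,\qquad h(v)=B\,\nu(K_0^{-1}v),\qquad\tau=1. \tag{14}$$

Thus $F(x)=\varphi(t)+B\nu(p)$. The function $\varphi$ will be chosen below.

Put $u=K_0w$. The conjugate $h^*$ is the indicator function of the set where the dual norm of $u$ is at most $B$. The first block of $y(x,w)$ is $p-u$. As long as the dual projection is inactive, STEP 1 replaces $p-u$ by $T(p-u)$.

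For a trial point with first block $y=p-u$, the second block of $d_n$ is $-\varphi'(t)$, and

$$\Delta_n=B(\nu(y)-\nu(p))-\varphi'(t)^2,\qquad G_n=B\nu(p)+\tfrac12\big(\|y\|^2-\|p\|^2+\varphi'(t)^2\big).$$

Test (4) therefore reads

$$V(p,y)<(1-\kappa)\varphi'(t)^2, \tag{15}$$

where

$$V(p,y)=B\big(\nu(y)-(1-\eta)\nu(p)\big)+\gamma\|y-p\|^2+\tfrac\eta2\big(\|y\|^2-\|p\|^2\big).$$

All the points $v_k$ and $Y_j$ are bounded uniformly in $\ell$. We take $B$ large, independently of $\ell$, so that the differences of these points have dual norm at most $B$ and, by (13),

$$V(v_0,Y_j)>V(v_0,v_1)\qquad(1\le j<\ell). \tag{16}$$

Start from $p=v_0$ and $u=v_{-1}-v_0$. By (12) and symmetry, the accepted points are $v_1,v_2,v_3,\dots$, and they require $\ell,1,1,\ell,1,1,\dots$ inner iterations. This holds as long as the line-search returns $\lambda_n=1$ and

$$\max_kV(v_k,v_{k+1})<(1-\kappa)\varphi'(t)^2<\min_{1\le j<\ell}V(v_0,Y_j). \tag{17}$$

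### 4.2. Failure of the descent rule

Neither the safeguard nor strict convexity can be dropped from Theorem 1(ii).

**Theorem 3.** *Let $\kappa=0$. In each of the following situations there is a problem, with $f$ quadratic, $h$ a polyhedral norm and a unique minimizer, for which Algorithm 1 gives $\inf_ne_n>0$ from a suitable starting point:*

*(i) $N=2$, $f$ is strongly convex, and $\lambda_n=\lambda_n^A$;*

*(ii) $N=3$, $f$ is convex, and the line-search is any admissible one.*

*Proof.* In both examples the last coordinate $t$ enters only through $\varphi(t)=(1-\sigma)t^2/2$. It contributes $-\varphi'(t)^2$ to $\Delta_n$, and

$$\varphi(t-\lambda\varphi'(t))-\varphi(t)=-\lambda\big(1-\tfrac12(1-\sigma)\lambda\big)\varphi'(t)^2. \tag{18}$$

For $t\neq0$ this expression is strictly decreasing in $\lambda\in[0,1]$ and is at most $-\sigma\lambda\varphi'(t)^2$. Along the iteration $|t|$ does not increase and never reaches zero.

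(i) Let $x=(p,t)\in\mathbb R^2$, $\theta=3/\beta-1/2$, and

$$f(x)=\tfrac12\theta p^2+\varphi(t),\qquad Kx=p,\qquad h(p)=\frac{\theta|p|}{1-\beta},\qquad\tau=\tfrac12 .$$

Start from $x_0=(1,1)$ and $w_0=1/\beta-1/2$. STEP 1 gives $w_1=-w_0$, and the first coordinate of $d_0$ is $-2/\beta$. That coordinate contributes

$$-\frac{2\theta}\beta+\frac\theta{1-\beta}\Big(\frac2\beta-2\Big)=0$$

to $\Delta_0$. So $\Delta_0=-\varphi'(t)^2<0$, and the index is accepted.

The trial $\lambda=1$ raises the $p$-part of $F$ by $2\theta/\beta^2>5$ and lowers $\varphi$ by less than $1/2$, so it fails. The trial $\lambda=\beta$ leads to $p=-1$, and it succeeds by (18). Thus $(p,w)$ changes sign, and the argument repeats with $|p|=1$ for ever.

(ii) Use (14) with $b=0$. Then $V(v_k,v_{k+1})=0$. By (16), condition (17) holds throughout if the initial $t\ne0$ is small enough. The norm $\nu$ is constant on $[v_k,v_{k+1}]$, so (18) shows that $\lambda_n=1$ is the only admissible steplength. It is also safeguarded. Hence $e_n\ge B$ for all $n$. □

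In part (i), $\Delta_n\to0$ while $d_n\not\to0$. The Armijo test then degenerates to simple decrease, and one recovers the classical overshooting failure of that test (see [19, Section 1.2]).

### 4.3. Sharpness of the rates

**Theorem 4.** *Fix $\beta,\sigma,\gamma,\eta$. There is $c>0$ such that, for every sufficiently large $n$, one can choose a problem with $N\le3$, a starting point and a steplength $\tau\le\|K\|^{-2}$ for which every admissible line-search gives*

*(i) $e_n\ge c\Lambda n^{-1/3}$, with $L=1$, if $\kappa>0$;*

*(ii) $e_n\ge c\Lambda n^{-1}$, with $L=\mu=1$, for any $\kappa$;*

*(iii) $e_n\ge c\Lambda n^{-1/2}$, with $L=\mu=1/4$, if $\kappa=0$.*

*Proof.* (i) Use (14) with $b=1/10$ and $\ell=\lceil(3n)^{2/3}\rceil$. Up to terms bounded independently of $B$ and $\ell$, the values $V(v_k,v_{k+1})$ for $k=0,1,2$ are

$$B(\eta+2b),\qquad B(\eta-b+2b\eta),\qquad B(\eta-b+b\eta).$$

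For a large fixed $B$, the value $V(v_0,v_1)$ is thus the largest of the three and exceeds $1$. By (16) and $\kappa<1$ we can choose $\zeta>0$, bounded above and away from zero uniformly in $\ell$, such that (17) holds when $\varphi'(t)=\zeta$.

Let $\varphi(t)=t^2/2$ for $|t|\le\zeta$ and $\varphi(t)=\zeta|t|-\zeta^2/2$ otherwise. Start from $t=2\zeta\sqrt\ell$. While $t$ stays above $\zeta$, the function $F$ is affine along each accepted segment, with slope $\Delta_n<0$. So $\lambda_n=1$, and each accepted step lowers $t$ by $\zeta$.

The first $n$ indices contain at most $3n/\ell\le\sqrt\ell$ accepted ones. Hence $t\ge\zeta\sqrt\ell$ throughout, and $e_n\ge c\sqrt\ell$. On the other hand, $D^2\le C/(1-q_2)\le C\ell$, while $e_0$ and $\operatorname{diam}S$ are $O(\sqrt\ell)$. Therefore $\Lambda\le C\ell$ and $e_n/\Lambda\ge c\ell^{-1/2}\ge c'n^{-1/3}$.

(ii) Take $N=1$, $f(x)=x^2/2$, $K=1$, $h=|\cdot|$, $\tau=1/(2n)$, $x_0=1$ and $w_0=-1$. Then $y(x,w)=-w$, so $y_k=(1-\tau)^{k+1}\ge1/2$ for $k<n$. The point $x_n$ is a convex combination of $x_0$ and these points. Thus $e_n\ge1/2$, whereas $\Lambda\le14n$.

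Part (iii) is proved in Appendix A. □

**Remark 2.** In part (iii) the problem and the starting point are fixed, and only $\tau$ varies. Rule (2) needs at least $c\tau^{-2}$ inner iterations to bring the error below $1$. On the same data, any positive margin needs only $O(\tau^{-1})$, by Theorem 2(ii).

**Remark 3.** The examples can be normalized to the customary choice $\tau\alpha\|K\|^2=1$. Append a coordinate $t'$ on which $K$ acts as multiplication by $\tau^{-1/2}$. Let $h$ ignore it, add $L(t')^2/2$ to $f$, and start from $t'=0$. The iteration is unchanged, and $\Lambda$ changes by at most a constant factor.

## 5. Conclusions

With a warm start, the inner loop of the proximal Armijo method does not need an accuracy test. Descent alone suffices for a strictly convex smooth term and a safeguarded line-search, and neither hypothesis can be omitted. Its price is a worst-case total of order $\epsilon^{-2}$ inner iterations, instead of $\epsilon^{-1}$, to reach the error $\epsilon\Lambda$ on strongly convex problems.

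Adding an arbitrarily small multiple of $\|y-x\|^2$ to the left hand side of (2) removes both the failures and this loss. The resulting test has the same worst-case orders as the duality-gap rule. For convex problems both need a total of order $\epsilon^{-3}$ inner iterations.

These statements concern a fixed $\alpha$ and a non-accelerated inner solver. The examples use specially chosen regularizers and starting points, so they do not contradict the good performance for total variation reported in [1]. We have not determined whether the same lower bounds hold for total variation itself.

## Appendix A. Proof of Theorem 4(iii)

Let $f(x)=\|x\|^2/8$ on $\mathbb R^3$, with $\alpha=1$ and $\kappa=0$. We first prescribe a periodic primal–dual motion along which $F$ is constant. Next we build $h$ as a maximum of affine functions with the required subgradients, as in Rockafellar's construction for cyclically monotone maps [20, Theorem 24.8]. Finally we show that the algorithm follows this motion and lowers $F$ by only $O(\tau^2)$ per inner iteration.

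Symbols introduced here are local to the appendix. The coordinates of a point $x$ are $x^{(1)},x^{(2)},x^{(3)}$. We write $[t]=\operatorname{dist}(t,\mathbb Z)$, and call a function *antiperiodic* if it changes sign under $t\mapsto t+1$.

### A.1. The prescribed motion

For $\iota\in(0,1/8)$, let $\xi$ be smooth and antiperiodic, with $\xi=1$ on $[\iota,1-\iota]$ and $\xi'>0$ on $(-\iota,\iota)$. Let $\omega=(\omega_1,\omega_2)$ be the bounded solution of

$$\omega_1'+2\omega_1=\tfrac34\xi,\qquad\omega_2'+4\omega_2=\tfrac34\xi .$$

It is antiperiodic. Put $p_1=-\xi/4-\omega_1-\omega_2$. Then $|\omega_1+\omega_2|\le\frac9{16}$, $|p_1|\le1$, $|\xi+p_1|\le\frac{21}{16}$, and

$$(\xi+p_1)\begin{pmatrix}1\\1\end{pmatrix}-\omega'=H\omega,\qquad H=\begin{pmatrix}1&-1\\-1&3\end{pmatrix}\succ0. \tag{A.1}$$

**Lemma 6.** *For small $\iota$ one has $p_1\ge1/5$ on $[-2\iota,2\iota]$. Moreover, there is $c>0$ such that $\|\omega(t')-\omega(t)\|\ge c|t'-t|$ whenever $|t'-t|\le1$.*

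*Proof.* As $\iota\to0$, the function $\xi$ tends to a square wave, and

$$\omega_1(0)+\omega_2(0)\to-\tfrac38\tanh1-\tfrac3{16}\tanh2<-0.46 .$$

Since $|\omega_i'|\le3/2$, the first claim follows.

For the second it suffices to show that $\omega$ is an injective immersion of $\mathbb R/2\mathbb Z$. Let $a=(\omega_1-\omega_2)/2$. Then $a'+2a=\omega_2$, so $(a,a')$ is an invertible linear image of $\omega$. Moreover,

$$(e^{4t}\omega_2')'=\tfrac34e^{4t}\xi',\qquad(e^{2t}a')'=e^{2t}\omega_2'.$$

The function $e^{4t}\omega_2'$ increases strictly on $[-\iota,\iota]$ and is constant on $[\iota,1-\iota]$. By antiperiodicity it has exactly one zero $t^*$ in $[-\iota,1-\iota]$, and $\omega_2'>0$ on $(t^*,t^*+1)$.

Hence $e^{2t}a'$ has a positive derivative on $(t^*,t^*+1)$. By antiperiodicity again, $a'$ has exactly one zero in $[t^*,t^*+1]$, and this zero is interior and simple. Thus $a$ has exactly two critical points per period, both non-degenerate. This makes $(a,a')$ an injective immersion. □

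Fix such an $\iota$. Choose a smooth $1$-periodic function $b$ with mean at most $-6$, such that $b=0$ for $[t]\le\iota$ and $b>0$ for $\iota<[t]\le3\iota$. Then choose a smooth antiperiodic function $p_3$ that vanishes exactly for $[t]\le2\iota$. After multiplying $p_3$ by a large constant we have

$$b+|p_3|>0\qquad\text{for }[t]>\iota. \tag{A.2}$$

Let $\epsilon>0$ be small. Until it is fixed below, the $O(\cdot)$ estimates refer to $\epsilon\to0$ and are uniform in $t$. Let $s(t)$ be the positive root of $\xi^2/8+s+\epsilon^2s^2/8=3$, and set

$$p_2=\frac{b-\xi p_1/4}{1+\epsilon^2s/4},\qquad\bar x=(\xi,\epsilon s,0),\qquad\bar d=(p_1,\epsilon p_2,\epsilon p_3),$$
$$\bar y=\bar x+\bar d,\qquad u=-\tfrac14\bar x-\bar d .$$

Define also

$$g_0(x)=\frac{x^{(2)}+|x^{(3)}|}\epsilon,\qquad d(x,t)=-\tfrac14x-u(t),$$
$$\Delta^0(x,t)=\tfrac14\langle x,d(x,t)\rangle+g_0(x+d(x,t))-g_0(x).$$

By construction,

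$$f(\bar x(t))+g_0(\bar x(t))=3,\qquad\Delta^0(\bar x(t),t)=b(t)+|p_3(t)|. \tag{A.3}$$

So $\Delta^0$ vanishes while $\bar x$ moves, and it is positive for $[t]>\iota$, where $\bar x$ is at rest.

### A.2. The regularizer

Let $\bar m$ be the mean of $s+p_2$. Then $\bar m\le3-6+\frac14+O(\epsilon^2)\le-2$. Since $p_3$ has mean zero, there are $2$-periodic functions $\chi_\pm$ with $\chi_\pm(0)=0$ and

$$\chi_\pm'=s+p_2\pm p_3-\frac{u_2'\pm u_3'}\epsilon-\bar m .$$

They are bounded, together with their derivatives, uniformly in $\epsilon$. In $\mathbb R^6$ put

$$Kx=(x^{(1)},x^{(1)},x^{(2)},x^{(3)},0,0),\qquad\Gamma=(\omega_1,\omega_2,u_2,u_3,\epsilon\chi_+,\epsilon\chi_-),$$
$$w_+=\epsilon^{-1}(0,0,1,1,1,0),\qquad w_-=\epsilon^{-1}(0,0,1,-1,0,1).$$

Then $K^T\Gamma=u$ and $\max_\pm\langle w_\pm,Kx\rangle=g_0(x)$. Let

$$v=\frac{\int_0^2\langle K\bar y,\Gamma'\rangle\,dt}{\int_0^2\|\Gamma'\|^2\,dt},\qquad P=K\bar y-v\Gamma'.$$

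By (A.1), $v=1+O(\epsilon^2)$. In the $C^1$ norm, the first two components of $P$ are $H\omega+O(\epsilon^2)$, and the last four components of $P$ and of $\Gamma$ are $O(\epsilon)$. The function $\langle P,\Gamma'\rangle$ has mean zero. It therefore has a periodic primitive

$$\psi=\tfrac12\langle H\omega,\omega\rangle+O(\epsilon^2).$$

Define the affine functions $l_t=\langle\Gamma(t),\cdot\rangle-\psi(t)$ and the convex Lipschitz function

$$h=\max\Big\{\max_tl_t,\ \langle w_+,\cdot\rangle,\ \langle w_-,\cdot\rangle\Big\}.$$

**Lemma 7.** *For small $\epsilon$ the following hold.*

*(a) There is $c>0$ such that $P(t)+\nu\in\partial h^*(\Gamma(t))$ for all $t$ and all vectors $\nu\perp\Gamma'(t)$ with $\|\nu\|\le c$.*

*(b) One has $g\ge g_0$ and $F(0)\le1$. Moreover, $g=g_0$ in a neighborhood of the points $\bar x(t)$, $t\in\mathbb R$, and of the points $\bar y(t)$, $[t]\le2\iota$.*

*Proof.* For $|t'-t|\le1$, write $\Omega=\omega(t')-\omega(t)$. Lemma 6 gives

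$$\begin{aligned}l_t(P(t))-l_{t'}(P(t))&=\int_t^{t'}\langle P(r)-P(t),\Gamma'(r)\rangle\,dr\\&=\tfrac12\langle H\Omega,\Omega\rangle+O(\epsilon^2)|t'-t|^2\ge c|t'-t|^2 .\end{aligned}$$

The definition of $\chi_\pm$ gives $\langle w_\pm,P(t)\rangle=\bar m+O(\epsilon^2)$, whereas $l_t(P(t))=\frac12\langle H\omega,\omega\rangle+O(\epsilon^2)$. Hence $\langle w_\pm,P(t)\rangle\le l_t(P(t))-1$.

If $\nu\perp\Gamma'(t)$, then $|\langle\nu,\Gamma(t')-\Gamma(t)\rangle|\le C\|\nu\|\,|t'-t|^2$. For small $\|\nu\|$, the function $l_t$ thus attains the maximum defining $h$ at $P(t)+\nu$. So $\Gamma(t)\in\partial h(P(t)+\nu)$, which is (a).

The inequality $g\ge g_0$ is clear, and $F(0)=h(0)=O(\epsilon^2)$. At each point $x$ listed in (b),

$$\max_{t'}l_{t'}(Kx)\le\tfrac9{16}\cdot\tfrac{21}{16}+O(\epsilon^2)<1,\qquad g_0(x)\ge3-\tfrac18-\tfrac14-O(\epsilon^2)>2 .$$

The second bound uses $b\ge0$ for $[t]\le2\iota$. Continuity completes the proof. □

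### A.3. One iteration near the prescribed motion

Put $F_0(x)=f(x)+x^{(2)}/\epsilon$, and use $(x^{(1)},F_0(x))$ as coordinates on the half-plane $\Pi=\{x^{(3)}=0,\ x^{(2)}>0\}$. For $x\in\Pi$ and $[t]\le2\iota$, the third coordinate of $d(x,t)$ is zero. Therefore

$$\Delta^0(x,t)=\langle\nabla F_0(x),d(x,t)\rangle. \tag{A.4}$$

The gradient of the right hand side in $x$ is $(d-\nabla F_0)/4$. The level curve of $F_0$ at $\bar x(t)$ has a tangent of the form $(1,O(\epsilon),0)$. So the partial derivative of $\Delta^0$ with respect to $x^{(1)}$, at fixed $F_0$, equals $p_1(t)/4+O(\epsilon^2)$ at $\bar x(t)$.

We now fix $\epsilon$ so small that Lemma 7 holds, that $v\in(\frac12,\frac32)$, and that this derivative has the sign of $p_1$ and modulus at least $1/25$ for $[t]\le2\iota$. The problem is now fixed. From here on, constants may depend on it and on $\beta,\sigma$, but not on $\tau$. Let

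$$U_\varrho(t)=\{x\in\Pi:\ |x^{(1)}-\xi(t)|\le\varrho,\ |F_0(x)-3|\le\varrho\}.$$

**Lemma 8.** *There is $\varrho\in(0,1)$ such that the following hold for all small $\tau$, all $t$ and all $x\in U_\varrho(t)$, with $d=d(x,t)$.*

*(a) $g(x)=g_0(x)$. If $[t]\le2\iota$, then $F=F_0$ on the segment $[x,x+d]$.*

*(b) If $[t]\ge3\iota/2$, then $\Delta^0(x,t)>0$.*

*(c) If $t$ is within $2\iota$ of an even integer, then $d^{(1)}\ge1/10$ and*
$$\Delta^0(x,t)=b(t)+a(x,t)\big(x^{(1)}-\xi(t)\big)+O(|F(x)-3|),\qquad a(x,t)\ge\tfrac1{30}. \tag{A.5}$$
*Near an odd integer the same holds with $d^{(1)}\le-1/10$ and $a\le-1/30$.*

*(d) $\mathbf{prox}_{\tau h^*}\big(\Gamma(t)+\tau Ky(x,\Gamma(t))\big)=\Gamma(t')$ for some $t'\in(t,t+2\tau)$.*

*Proof.* We have $\|x-\bar x(t)\|\le C\varrho$. Lemma 7(b) gives $g=g_0$ at the end points in (a). On the segment $g_0$ is affine and $g\ge g_0$ is convex, so equality holds throughout. Part (b) follows from (A.2), (A.3) and compactness. Part (c) follows from Lemma 6, (A.3) and the mean value theorem in the coordinates $(x^{(1)},F_0)$.

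For (d), note that $y(x,\Gamma(t))=x+d=\bar y(t)+O(\varrho)$. For $r\in[0,2]$ define

$$\nu(r)=\frac{\Gamma(t)-\Gamma(t+r\tau)}\tau+Ky(x,\Gamma(t))-P(t+r\tau).$$

Then $\nu(r)=(v-r)\Gamma'(t)+O(\tau+\varrho)$. By Lemma 6, $\|\Gamma'\|$ is bounded away from zero. For small $\tau$ and $\varrho$, the continuous function $\langle\nu(r),\Gamma'(t+r\tau)\rangle$ is thus positive at $r=0$ and negative at $r=2$.

At a zero of this function we have $|v-r|=O(\tau+\varrho)$, and so $\|\nu(r)\|=O(\tau+\varrho)$. Lemma 7(a) at $t'=t+r\tau$ now gives

$$\frac{\Gamma(t)-\Gamma(t')}\tau+Ky(x,\Gamma(t))\in\partial h^*(\Gamma(t')).$$

This is the optimality condition for the proximal point in (d). □

### A.4. The iteration follows the motion

Start from $t_0=1/2$, $x_0=\bar x(t_0)$ and $w_0=\Gamma(t_0)$. Let $\zeta\in(0,\varrho/2]$ be a constant to be chosen below, and let $\tau\le\min\{\zeta,\iota/4\}$ be small. We prove by induction that, for a suitable $c_0>0$ and all $n\le c_0\tau^{-2}$,

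$$w_n=\Gamma(t_n),\qquad x_n\in U_{\varrho/2}(t_n),\qquad3-\zeta\le F(x_n)\le3. \tag{A.6}$$

The constants $C$ below do not depend on $\zeta$.

Assume (A.6) up to index $n$. Lemma 8(d) gives $w_{n+1}=\Gamma(t_{n+1})$ with $0<t_{n+1}-t_n<2\tau$. Hence $d_n=d(x_n,t_{n+1})$ and, for small $\tau$, $x_n\in U_\varrho(t_{n+1})$.

By Lemmas 7(b) and 8(a), $\Delta_n\ge\Delta^0(x_n,t_{n+1})$, with equality if $[t_{n+1}]\le2\iota$. In view of Lemma 8(b), the index $n$ is accepted exactly when

$$q_n=\max\{0,-\Delta^0(x_n,t_{n+1})\}$$

is positive. In that case $\Delta_n=-q_n$ and $\|d_n\|\ge1/10$. Also $q_0=0$.

*Size of the steps.* For an accepted index, write $\lambda=4\rho\,q_n/\|d_n\|^2$. Lemma 8(a) gives

$$F(x_n+\lambda d_n)-F(x_n)=-\lambda q_n+\tfrac18\lambda^2\|d_n\|^2=-\frac{2\rho(2-\rho)q_n^2}{\|d_n\|^2}\qquad(0\le\lambda\le1).$$

The Armijo test is equivalent to $\rho\le2(1-\sigma)$. If $q_n<1/800$, it fails at $\lambda=1$, so the Armijo step has $2\beta(1-\sigma)<\rho\le2(1-\sigma)$. Every admissible step then has $\rho(2-\rho)\ge4\beta\sigma(1-\sigma)$, and therefore

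$$\rho_0\le\rho<2,\qquad\rho_0=2\beta\sigma(1-\sigma).$$

This step changes $\nabla F_0$ by $\lambda_nd_n/4$ and multiplies $d(\cdot,t_{n+1})$ by $1-\lambda_n/4$. So (A.4) yields

$$\Delta^0(x_{n+1},t_{n+1})=-(1-\tfrac14\lambda_n)(1-\rho)q_n\ge-(1-\rho_0)q_n .$$

The resulting inequality also holds when $n$ is not accepted. Since $\Delta^0$ is Lipschitz in $t$,

$$q_{n+1}\le(1-\rho_0)q_n+C\tau .$$

Inductively $q_n\le C\tau/\rho_0$, which keeps $q_n<1/800$ for small $\tau$. We conclude that

$$q_n\le C\tau,\qquad\|x_{n+1}-x_n\|\le C\tau,\qquad F(x_n)-F(x_{n+1})\le C_2\tau^2. \tag{A.7}$$

In particular $x_{n+1}\in\Pi$. With $c_0=\zeta/C_2$, the last condition of (A.6) holds at index $n+1\le c_0\tau^{-2}$.

*Position along the level curve.* Put $\theta_n=x_n^{(1)}-\xi(t_n)$ and $\theta_n'=x_n^{(1)}-\xi(t_{n+1})$. Note that $\theta_0=0$. If $[t_{n+1}]\ge3\iota/2$, then neither $x_n$ nor $\xi$ changes, so $\theta_{n+1}=\theta_n$.

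Suppose next that $t_{n+1}$ is within $3\iota/2$ of an even integer. Then $\xi$ is non-decreasing on $[t_n,t_{n+1}]$ and $d_n^{(1)}>0$. Hence

$$\theta_n'\le\theta_n,\qquad\theta_n'\le\theta_{n+1}\le\theta_n'+C\tau .$$

For an upper bound on $\theta_{n+1}$ we distinguish two cases.

- If $n$ is not accepted, then $\theta_{n+1}=\theta_n'\le\theta_n$.
- If $n$ is accepted, then (A.5) and $b(t_{n+1})\ge0$ give $\theta_n'\le C\zeta$. So $\theta_{n+1}\le C(\zeta+\tau)$.

For a lower bound we again distinguish two cases.

- If $\xi(t_{n+1})=\xi(t_n)$, then $\theta_{n+1}\ge\theta_n'=\theta_n$.
- Otherwise $[t_n,t_{n+1}]$ meets the set $[t]\le\iota$, so $b(t_{n+1})\le C\tau$. Now (A.5) and $\Delta^0(x_n,t_{n+1})\ge-C\tau$ give $\theta_{n+1}\ge\theta_n'\ge-C(\zeta+\tau)$.

Near an odd integer the same reasoning applies to $-\theta_n$. In all cases

$$|\theta_{n+1}|\le\max\{|\theta_n|,\ C_3(\zeta+\tau)\},$$

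where $C_3$ is independent of $\zeta$, $\tau$ and $n$. We fix $\zeta$ with $2C_3\zeta\le\varrho/2$. Then $|\theta_{n+1}|\le\varrho/2$, and the induction is complete.

*Conclusion.* By (A.6) and Lemma 7(b),

$$e_n\ge3-\zeta-F(0)\ge1\qquad\text{for all }n\le c_0\tau^{-2}.$$

The problem and the starting point do not depend on $\tau$, so $\Lambda\le C/\tau$. Given a large $n$, choose $\tau=\sqrt{c_0/n}$. Then $\tau\|K\|^2\le1$ and $e_n\ge1\ge c\Lambda n^{-1/2}$. □

## References

[1] F. Porta, I. Loris, On some steplength approaches for proximal algorithms, Appl. Math. Comput. 253 (2015) 345–362.

[2] P. Tseng, S. Yun, A coordinate gradient descent method for nonsmooth separable minimization, Math. Program. 117 (2009) 387–423.

[3] P. L. Combettes, V. R. Wajs, Signal recovery by proximal forward–backward splitting, Multiscale Model. Simul. 4 (2005) 1168–1200.

[4] M. Schmidt, N. Le Roux, F. Bach, Convergence rates of inexact proximal-gradient methods for convex optimization, arXiv:1109.2415 (2011).

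[5] S. Villa, S. Salzo, L. Baldassarre, A. Verri, Accelerated and inexact forward-backward algorithms, SIAM J. Optim. 23 (2013) 1607–1633.

[6] S. Bonettini, I. Loris, F. Porta, M. Prato, Variable metric inexact line-search-based methods for nonsmooth optimization, SIAM J. Optim. 26 (2016) 891–921.

[7] S. Bonettini, I. Loris, F. Porta, M. Prato, S. Rebegoldi, On the convergence of a linesearch based proximal-gradient method for nonconvex optimization, Inverse Problems 33 (2017) 055005; arXiv:1605.03791.

[8] Y. Bello-Cruz, M. L. N. Gonçalves, J. G. Melo, C. Mohr, A relative inexact proximal gradient method with an explicit linesearch, arXiv:2404.10987 (2024).

[9] Q. Yao, J. T. Kwok, F. Gao, W. Chen, T.-Y. Liu, Efficient inexact proximal gradient algorithm for nonconvex problems, arXiv:1612.09069 (2016).

[10] P. Machart, S. Anthoine, L. Baldassarre, Optimal computational trade-off of inexact proximal methods, arXiv:1210.5034 (2012).

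[11] H. Li, X. Wang, A near-optimal total complexity for the inexact accelerated proximal gradient method via quadratic growth, arXiv:2604.04551 (2026).

[12] I. Loris, C. Verhoeven, On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty, Inverse Problems 27 (2011) 125007.

[13] J. Chen, I. Loris, On starting and stopping criteria for nested primal-dual iterations, Numer. Algorithms 82 (2019) 605–621.

[14] S. Bonettini, M. Prato, S. Rebegoldi, A nested primal–dual FISTA-like scheme for composite convex optimization problems, Comput. Optim. Appl. 84 (2023) 85–123.

[15] A. Beck, M. Teboulle, Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems, IEEE Trans. Image Process. 18 (2009) 2419–2434.

[16] H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, 2nd edition, 2017.

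[17] P. Patrinos, A. Bemporad, Proximal Newton methods for convex composite optimization, in: Proc. 52nd IEEE Conference on Decision and Control, 2013.

[18] D. Kim, J. A. Fessler, Fast dual proximal gradient algorithms with rate $O(1/k^{1.5})$ for convex minimization, arXiv:1609.09441 (2016).

[19] D. P. Bertsekas, Nonlinear Programming, Athena Scientific, 2nd edition, 1999.

[20] R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.
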